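# The Exact Sample Threshold of Screening-Based Initialization in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initializers for sparse phase retrieval screen coordinates by diagonal scores, extract an eigenvector, and often update the support iteratively. Their optimal end-to-end sample complexity has remained unknown, because the stages share data and can be combined in many ways. This paper determines it, including the leading constant. For sparsity $k=n^{\theta+o(1)}$ with $0<\theta<1/2$, the threshold is $c(\theta)k^2\log n$, where $c(\theta)=2(1-\sqrt\theta)^2$ for $\theta\le1/4$ and $c(\theta)=1-2\theta$ otherwise. Above the threshold, a linear-time initializer has vanishing error for every $k$-sparse signal. Below it, on flat signals, no procedure using $n^\delta$ adaptive rounds of diagonal scores and matrix–vector products, each with noise level $n^{-\delta}$, can locate a single support coordinate. This converse is unconditional and permits arbitrary preprocessors, unlimited computation and full reuse of the data. The constant is the Ingster–Donoho–Jin detection boundary: the whole signal becomes recoverable as soon as its diagonal scores can be distinguished from noise. We also determine the threshold for each individual preprocessor, for general phase-invariant noise, and for signals with Gaussian coefficients, where its order is $k^2/\log n$.

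## I. Introduction

Sparse phase retrieval is the problem of reconstructing a $k$-sparse vector $x\in\mathbb C^n$, up to a global phase, from the intensities

$$y_i=|a_i^*x|^2,\qquad i=1,\dots,m. \tag{1}$$

We take the sensing vectors $a_i$ to be independent standard complex Gaussian vectors. Nonconvex solvers need an accurate starting point, and constructing it dominates their sample complexity [2], [3].

The usual construction has two stages. Stage One selects coordinates from the diagonal of a matrix $m^{-1}\sum_i f(y_i)a_ia_i^*$. Stage Two computes an eigenvector on the selected coordinates. Iterative support updates may follow [4], [5].

Xu and Eldar [1] asked for the scaling law and leading constant of the sample size needed for initialization. As a tractable substitute for the final error, they optimized the deflection of a single score and found the optimizer $f(y)=y-1$. They left open the joint optimization of the stages on shared data and the design of the support updates.

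We solve the end-to-end problem. For $k=n^{\theta+o(1)}$, the best screening-based initializer needs $(1+o(1))\,c(\theta)k^2\log n$ measurements in the worst case, where

$$c(\theta)=\begin{cases}2(1-\sqrt\theta)^2,&0\le\theta\le1/4,\\ 1-2\theta,&1/4\le\theta<1/2.\end{cases} \tag{2}$$

The same function governs the detection of $n^\theta$ shifted means among $n$ standard normal variables, for which the critical squared shift is $c(\theta)\log n$ [6], [7]. There are three contributions.

1. **A converse for the whole pipeline.** Below the threshold, every adaptive combination of diagonal scores and matrix–vector products fails, in the query model of Section II-B (Theorems 1 and 2).
2. **A matching initializer.** One pass over the data and $O(mn)$ operations attain the threshold (Algorithm 1). The exact cost of each preprocessor follows, and $y-1$ is optimal end to end.
3. **Signal-dependent thresholds.** Both bounds adapt to the energy profile (Theorems 2 and 3). They also meet for the Gaussian coefficients used in the simulations of [1] (Corollary 1).

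The closest earlier result is due to Jin, Ke and Wang [8]. They showed that screening followed by PCA, in a clustering model with diverging signal strength, has a transition described by a rescaled version of (2). We use their observation that the screened set may consist mostly of false positives. Their converse concerns that one estimator. For sparse PCA, the order of diagonal thresholding was determined in [9], and thresholding of the full covariance matrix was analyzed in [10], [11].

Earlier lower bounds for broad classes do not identify the constant. The first-order methods of Celentano, Montanari and Wu [12] run for a fixed number of iterations with $m\asymp n$, and they have no diagonal scores. Statistical-query and low-degree bounds [13], [14] support the exponent in $k^2$.

Our converse borrows the truncated second moment from [6], the censoring of adaptive queries from [15], and the information bound on selection bias from [16]. Its new ingredient is a coupling that separates the diagonal information from the rest of the same sensing matrix.

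Section II defines the model and Section III states the results. Section IV proves the converse. Sections V and VI discuss the scope and conclude. The appendices contain the supporting lemmas and the analysis of the initializer.

## II. Preliminaries and Pipeline Setup

As in [1], we normalize $\|x\|_2=1$. Let $S$ be the support of $x$ and put $w_j=|x_j|^2$. The sorted values are $w_{(1)}\ge w_{(2)}\ge\cdots$, and $\bar w=w_{(1)}$. Let $\operatorname{dist}(\hat x,x)=\min_\phi\|\hat x-e^{\mathrm i\phi}x\|_2$.

Limits are taken as $m,n\to\infty$ with $m\le n$; all thresholds below are $o(n)$. "With high probability" (w.h.p.) means with probability tending to one. A quantity is *negligible* if it decays faster than every power of $n$. The symbol $\mathsf L$ denotes a power of $\log n$ that may change between occurrences.

We often use the following consequence of truncation and Hoeffding's inequality. If $X_1,\dots,X_m$ are independent and centered, and the $X_i/b_i$ have uniformly stretched-exponential tails, then outside an event of negligible probability

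$$\Big|\sum_iX_i\Big|\le\mathsf L\Big(\sum_ib_i^2\Big)^{1/2}. \tag{3}$$

### A. Measurements and Preprocessors

Let $A$ have rows $a_i^*$, and let $z=Ax$. We allow each $y_i$ to be drawn independently from a fixed channel with input $|z_i|$. For a generic pair $(Z,Y)$, define

$$\varphi(y)=\mathbb E\big[|Z|^2\,\big|\,Y=y\big]-1,\qquad \eta_\star=\mathbb E\varphi(Y)^2,$$

and assume $\eta_\star>0$. In model (1), $\varphi(y)=y-1$ and $\eta_\star=1$. In general, $1/\eta_\star$ is the spectral threshold for $m/n$ in dense phase retrieval [17].

A *preprocessor* is a fixed real function $f$ such that $f(Y)$ is sub-exponential and $\beta_f:=\mathbb E[f(Y)\varphi(Y)]>0$. Its *efficiency* is

$$\eta_f=\beta_f^2/\mathbb Ef(Y)^2.$$

By Jensen's inequality, $\varphi$ is a preprocessor. By Cauchy–Schwarz, $\eta_f\le\eta_\star$, with equality only for multiples of $\varphi$.

### B. Screening Procedures

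For $N\in\mathbb C^{m\times n}$, let $\Phi(N)\in\mathbb C^{2m\times n}$ be $N$ stacked above the matrix with entries $|N_{ij}|^2-1$.

**Definition.** A *$(T,\sigma)$-procedure* is given $y$. In round $t=1,\dots,T$, it chooses $v_t\in\mathbb C^n$ and $u_t\in\mathbb C^{2m}$, both of norm at most one, and receives

$$\Phi(A)v_t+\sigma\xi_t\qquad\text{and}\qquad\Phi(A)^*u_t+\sigma\xi_t'.$$

Here $\xi_t,\xi_t'$ are fresh standard complex Gaussian vectors. Finally it outputs a unit vector $\hat x$. All its choices are arbitrary, possibly randomized, functions of $y$ and the earlier answers.

The procedure *screens with $f$* if the lower half of every $u_t$ is a multiple of $\mathbf f=(f(y_i)\mathbf 1\{i\le m_1\})_{i\le m}$, for some fixed $m_1\in[m/2,m]$. We set $\eta=\eta_f$ for such a procedure and $\eta=\eta_\star$ for an unrestricted one.

The upper block supplies products with $A$ and $A^*$. The lower block supplies weighted row norms and the diagonal of $\sum_if_ia_ia_i^*$ for arbitrary weights $f_i$. Thus the Gaussian and spherical scores of [1] take $O(1)$ rounds. So does a power step, a thresholded gradient step [2]–[4], or a message-passing step [18]. The same matrix is used in every round. Entries of an answer to a fixed unit query fluctuate on the scale one, so $\sigma$ measures the precision relative to sampling noise.

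### C. A Gaussian Coupling

Let $B=A(I-xx^*)$, let $g\sim\mathcal{CN}(0,I_m)$ be independent of everything else, and put $W=B+gx^*$. Then

$$A=B+zx^*=W+(z-g)x^*,\qquad g=Wx. \tag{4}$$

The matrix $W$ is standard Gaussian and independent of $(x,y,z)$. Given $y$, the $z_i$ are independent, circularly symmetric, and independent of $x$.

## III. Main Results

### A. The Sharp Threshold

**Theorem 1 (Exact end-to-end threshold).** Let $k=n^{\theta+o(1)}$ with $0<\theta<1/2$, and fix $\epsilon\in(0,1)$. There is $\delta>0$ such that the following hold.

(a) Suppose $\eta_fm\ge(1+\epsilon)c(\theta)k^2\log n$ and $0\le\sigma\le1/\log n$. For every $k$-sparse unit vector $x$, Algorithm 1 satisfies $\operatorname{dist}(\hat x,x)\le n^{-\delta}$ w.h.p. It screens with $f$ and uses $O(\log^2n)$ rounds.

(b) Suppose $\eta m\le(1-\epsilon)c(\theta)k^2\log n$. Let $x$ be a uniformly random permutation of a vector with $k$ nonzero entries of modulus $k^{-1/2}$. Every $(T,\sigma)$-procedure with $T\le n^\delta$ and $\sigma\ge n^{-\delta}$ satisfies, w.h.p.,

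$$\|\hat x_S\|_1\le n^{-\delta},\qquad\text{and hence}\qquad|\hat x^*x|\le n^{-\delta}/\sqrt k.$$

Taking $\hat x$ to be a coordinate vector in (b) shows that the procedure cannot name even one element of $S$.

The optimal threshold is therefore $c(\theta)k^2\log n/\eta_\star$. One screening step with $\varphi$ attains it. Neither adaptive rescreening nor reuse of measurements lowers it.

### B. Signal-Dependent Thresholds

Put $\theta_p=\log p/\log n$ and

$$M(x)=\min_{1\le p\le k}\frac{c(\theta_p)\log n}{w_{(p)}^2}.$$

**Theorem 2 (Converse for a given profile).** For $\epsilon\in(0,1)$ and $\gamma\in(0,1/2)$, there is $\delta>0$ with the following property. Let $x$ be a uniformly random permutation of a known unit vector with $k\le n^{1/2-\gamma}$ nonzero entries and $k\bar w^2\le n^{-\gamma}$. If $\eta m\le(1-\epsilon)M(x)$, then every $(T,\sigma)$-procedure with $T\le n^\delta$ and $\sigma\ge n^{-\delta}$ satisfies $\|\hat x_S\|_1\le n^{-\delta}$ w.h.p.

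Since $c$ is continuous and decreasing, Theorem 1(b) is the flat case of Theorem 2.

**Theorem 3 (Achievability for a given profile).** Fix $\epsilon>0$ and $\vartheta\in(0,1/2)$, and let $p=\lceil n^\vartheta\rceil\le k$. Suppose $m\ge k^2n^{-o(1)}$, $\sigma\le1/\log n$, and

$$\eta_fm\ge(1+\epsilon)\,c(\vartheta)\log n\,/\,w_{(p)}^2.$$

Then Algorithm 1 satisfies $\operatorname{dist}(\hat x,x)\le n^{-\delta}$ w.h.p., for some $\delta=\delta(\epsilon,\vartheta)>0$.

**Corollary 1 (Gaussian coefficients).** Let $x$ have a uniformly random support of size $k=n^{\theta+o(1)}$, $0<\theta<1/2$, and independent $\mathcal{CN}(0,1)$ nonzero entries, normalized to unit length. Then both conclusions of Theorem 1 hold for this signal, with $c(\theta)k^2\log n$ replaced by

$$\frac{k^2}{2(1-\sqrt{1-\theta})^2\log n},$$

and with $|\hat x^*x|\le n^{-\delta}\|x\|_\infty$ in part (b).

An upper bound of order $k^2/\log n$ for this ensemble can be deduced from [5]. Corollary 1 supplies the constant and the converse.

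### C. An Initializer That Attains the Threshold

Let $R=\lceil\log n\rceil$. Reserve $R(R+1)$ disjoint batches of $m_2=\lfloor m/R^3\rfloor$ measurements each. This leaves $m_1=(1-o(1))m$ measurements for screening. For a batch $I$, put

$$D_I=\frac1{\eta_\star m_2}\sum_{i\in I}\varphi(y_i)a_ia_i^*.$$

Let $\mathcal H_k$ keep the $k$ entries of largest modulus.

**Algorithm 1 (Multilevel screening with one support update).**

1. *Screening.* Compute
$$s_j=\big(m_1\mathbb Ef(Y)^2\big)^{-1/2}\sum_{i\le m_1}f(y_i)\big(|A_{ij}|^2-1\big),$$
taking real parts if the answer is noisy. Put $J_b=\{j:s_j>b\}$ for $b=1,\dots,R$.
2. *Restricted estimation.* For each nonempty $J_b$, draw a uniform unit vector $v$ supported on $J_b$. Repeat $R$ times, with a fresh batch each time: $v\leftarrow(D_Iv)_{J_b}/\|(D_Iv)_{J_b}\|_2$.
3. *Support update.* With one more batch, set $q_b=\mathcal H_k(D_Iv)$.
4. Output the $q_b$ of largest norm, normalized.

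Each product $D_Iv$ takes two rounds. Each measurement is used once, so the arithmetic cost is $O(mn)$.

## IV. Proof of the Converse

We prove Theorem 2. The idea is to compare $A$ with a matrix $G$ whose independent columns carry only the diagonal information. As long as the queries have small $\ell_1$ mass on $S$, the answers reveal little more about $S$ than $G$ does. Below the detection boundary, that is too little to produce a query of larger mass.

A procedure can add its own noise, so we take $\sigma=n^{-\delta}$, and then fix its internal randomness. We append the output as a last query $v_T$, so that $T\le2n^\delta$. Put $\rho=n^{-4\delta}$, where $\delta\le\gamma/8$ is chosen below. We will show that w.h.p. $\|(v_t)_S\|_1\le\rho$ for every $t$.

The hypotheses, with $p=1$ in $M(x)$, give

$$m\bar w^2\le\mathsf L,\qquad \bar w\le k\bar w^2\le\rho^2. \tag{5}$$

### A. Separating the Diagonal Information

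For an unrestricted procedure, put $\tau_i=\varphi(y_i)$. For one that screens with $f$, put $\tau=\beta_f\mathbf f/\mathbb Ef(Y)^2$. Let $r_i=\varphi(y_i)-\tau_i$. With high probability,

$$\begin{gathered}\max_i\mathbb E\big[e^{|z_i|^2/2}\,\big|\,y_i\big]\le n^2,\qquad\|\tau\|_\infty\le\mathsf L,\qquad\|\tau\|_2^2\le(1+o(1))\eta m,\\ |(0,r)^*u|\le\mathsf L\quad\text{for every permitted query }u.\end{gathered} \tag{6}$$

The first three statements follow from Markov's inequality, sub-exponential tails and the law of large numbers. For the last, either $r=0$, or $r^*\mathbf f$ is a sum of $m_1$ centered i.i.d. terms of finite variance and $\|\mathbf f\|_2\asymp\sqrt{m_1}$.

From now on we condition on such a $y$. Then each fixed moment of $|z_i|$ is at most $\mathsf L$, and $|z_i|>\log n$ has negligible probability. Define

$$G_{ij}=\sqrt{1+w_j\tau_i}\;W_{ij},\qquad H=\Phi(A)-\Phi(G).$$

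The columns $H_j$ vanish for $j\notin S$. Write $h_{ij}\in\mathbb C^2$ for the entries of $H_j$ in rows $i$ and $m+i$.

Let $\pi(p)$ be the position of the $p$th largest coefficient, so that $\pi:[k]\to[n]$ is a uniform injection. Put $\Theta=(\pi,z)$. By (4), $H$ is a function of $(\Theta,G)$. Given $\Theta$, the density of $G$ with respect to the standard Gaussian law is

$$\Lambda=\prod_{p\le k}\lambda_p(G_{\pi(p)}),$$

where $\lambda_p$ is the corresponding density of $\bigotimes_i\mathcal{CN}(0,1+w_{(p)}\tau_i)$. Set

$$\bar\lambda_p=\lambda_p\mathbf 1\{\lambda_p\le n/p\},\qquad\bar\Lambda=\prod_{p\le k}\bar\lambda_p(G_{\pi(p)}).$$

Let $\mathbb E_0$ denote expectation under the standard Gaussian law.

**Lemma 1 (One column).** There is $\kappa=\kappa(\epsilon,\gamma)>0$ such that, for large $n$ and all $p\le k$,

$$\mathbb E_0[\lambda_p-\bar\lambda_p]\le n^{-\kappa}/p,\qquad(\mathbb E_0\bar\lambda_p^2)^{1/2}\le\nu_p:=n^{(1-\kappa)/2}/p.$$

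*Proof.* For $0<\alpha\le1$, put $c_\alpha(\theta)=2/(1+\alpha)-2\theta/\alpha$. With $s=\alpha/(1+\alpha)\in(0,1/2]$, this equals $2(1+\theta-s-\theta/s)$. Hence $\sup_\alpha c_\alpha(\theta)=c(\theta)$.

Gaussian integration and $\bar w\|\tau\|_\infty\to0$ give

$$\mathbb E_0\lambda_p^{1+\alpha}=\prod_i\frac{(1+w_{(p)}\tau_i)^{-\alpha}}{1-\alpha w_{(p)}\tau_i}=\exp\Big\{(1+o(1))\tfrac{\alpha(1+\alpha)}2w_{(p)}^2\|\tau\|_2^2\Big\}.$$

Let $\Psi=p(p/n)^\alpha\,\mathbb E_0\lambda_p^{1+\alpha}$. By (6) and the bound on $m$,

$$\frac{\log\Psi}{\log n}\le\frac{\alpha(1+\alpha)}2\Big[(1-\epsilon/2)c(\theta_p)-c_\alpha(\theta_p)\Big].$$

At every point of $[0,1/2-\gamma]$, some $\alpha$ makes the right side negative. By continuity and compactness, $\alpha$ can be chosen so that it is at most a fixed $-\kappa<0$. Finally,

$$\mathbb E_0[\lambda_p-\bar\lambda_p]\le(p/n)^\alpha\mathbb E_0\lambda_p^{1+\alpha}=\frac\Psi p,\qquad\mathbb E_0\bar\lambda_p^2\le(n/p)^{1-\alpha}\mathbb E_0\lambda_p^{1+\alpha}=\frac{n\Psi}{p^2}.\qquad\square$$

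We now fix $\delta=\min\{\gamma/8,\kappa/12\}$.

### B. Censoring the Answers

The next lemma, proved in Appendix A, handles the reuse of measurements.

**Lemma 2 (Adjoint queries).** Run the procedure with $v_t$ replaced by zero whenever $\|(v_t)_S\|_1>\rho$. Then w.h.p. $\|H^*u_t\|_\infty\le n^{-2\delta}$ for all $t$.

By (4), there is a fixed power $\mathsf L_0$ of $\log n$ such that $\|h_{ij}\|\le\mathsf L_0\sqrt{\bar w}$ whenever $|z_i|,|g_i|,|W_{ij}|\le\log n$. Obtain $\widetilde H$ from $H$ by setting to zero every pair $h_{ij}$ that violates this bound. Then $\widetilde H=H$ w.h.p.

Call round $t$ *safe* if

$$\|(v_t)_S\|_1\le\rho\qquad\text{and}\qquad\|\widetilde H^*u_t\|_\infty\le n^{-2\delta}.$$

The *censored experiment* answers safe rounds using $\Phi(G)+\widetilde H$ and all other rounds using $\Phi(G)$, always with the usual noise.

Couple the true and censored experiments by using the same noise. When $\widetilde H=H$, their queries agree up to and including the first unsafe round. By Lemma 2, that round violates the $\ell_1$ condition, except with probability $o(1)$. It therefore suffices to prove

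$$\mathbb P_{\rm cens}\big(\exists t:\ \|(v_t)_S\|_1>\rho\big)\to0. \tag{7}$$

### C. A Second-Moment Bound

Define a reference law $\mathbb Q$ under which $G$ is standard Gaussian, all answers use $\Phi(G)$, and $\Theta$ is independent of both. The censored law has density $\Lambda\Xi$ with respect to $\mathbb Q$. Here $\Xi$ is the Gaussian likelihood ratio for the mean shifts

$$\Delta_t=(\widetilde Hv_t,\widetilde H^*u_t)\,\mathbf 1\{t\text{ is safe}\}.$$

Let $\Theta'$ be an independent copy of $\Theta$. Primes denote quantities built from $\Theta'$ with the same $G$ and the same answers. Put $\ell=|S\cap S'|$. Since $v_t$ is a function of the answers and $\|v_t\|_2\le1$, Cauchy–Schwarz gives

$$\mathbb E_{\mathbb Q}\big[\bar\Lambda\Xi\,\|(v_t)_S\|_1\big]=\mathbb E_{\mathbb Q}\sum_j|v_{tj}|\,\mathbb E_\Theta\big[\mathbf 1_{j\in S}\bar\Lambda\Xi\big]\le\Big(\mathbb E_{\mathbb Q}\big[\ell\,\bar\Lambda\bar\Lambda'\,\Xi\Xi'\big]\Big)^{1/2}. \tag{8}$$

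Let $\Gamma=\max_{j\in S,\,j'\in S'}|\widetilde H_j^*\widetilde H'_{j'}|$. By the definition of a safe round,

$$|\Delta_t^*\Delta_t'|\le\rho^2\Gamma+n^{-4\delta}\ell.$$

Given the past, the product of the two likelihood factors of round $t$ has mean $\exp(2\operatorname{Re}\Delta_t^*\Delta_t'/\sigma^2)$. Integrating the rounds in reverse order yields

$$\mathbb E_{\mathbb Q}[\Xi\Xi'\mid G,\Theta,\Theta']\le\exp\big(4n^{-5\delta}\Gamma+4n^{-\delta}\ell\big). \tag{9}$$

The following lemma, also proved in Appendix A, controls $\Gamma$.

**Lemma 3 (Two signals).** Fix $\pi,\pi'$ with $\ell\ge1$. Then $\mathbb E_0\Lambda\Lambda'\le e^{\mathsf L\ell}$. Under the law $\widetilde{\mathbb Q}$ of $(G,z,z')$ obtained by reweighting $\mathbb Q$ in proportion to $\Lambda\Lambda'$,

$$\widetilde{\mathbb Q}(\Gamma>s)\le e^{-s^2/\mathsf L}\qquad\text{for all }s\ge n^\delta\ell.$$

Fix $\pi,\pi'$ with $\ell\ge1$. If $\Gamma\le n^\delta\ell$, the right side of (9) is at most $e^\ell$. Otherwise it is at most $e^\Gamma$, and by Lemma 3 this case contributes at most

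$$e^{\mathsf L\ell}\,\mathbb E_{\widetilde{\mathbb Q}}\big[e^\Gamma\mathbf 1\{\Gamma>n^\delta\ell\}\big]\le e^{-n^\delta}.$$

The columns of $G$ are independent under $\mathbb Q$. In $\mathbb E_0\bar\Lambda\bar\Lambda'$, a column used by one signal contributes at most one. A shared column contributes at most $\nu_p\nu_{p'}$, by Lemma 1. Thus

$$\mathbb E_{\mathbb Q}[\bar\Lambda\bar\Lambda'\Xi\Xi'\mid\pi,\pi']\le e^\ell\prod_{(p,p'):\,\pi(p)=\pi'(p')}\nu_p\nu_{p'}+e^{-n^\delta}.$$

Any specified $\ell$ coincidences $\pi(p)=\pi'(p')$ occur with probability at most $(n-k)^{-\ell}$. Put $\chi=(\sum_p\nu_p)^2/(n-k)\le\mathsf Ln^{-\kappa}$. Summing over the sets of coincidences gives

$$\mathbb E_{\mathbb Q}[\ell\,\bar\Lambda\bar\Lambda'\Xi\Xi']\le\sum_{\ell\ge1}\frac{\ell(e\chi)^\ell}{\ell!}+ke^{-n^\delta}\le\mathsf Ln^{-\kappa}.$$

Lemma 1 also gives $\mathbb P_{\rm cens}(\bar\Lambda\ne\Lambda)\le\sum_pn^{-\kappa}/p\le\mathsf Ln^{-\kappa}$. By (8) and Markov's inequality, the probability in (7) is at most

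$$\mathsf Ln^{-\kappa}+T\rho^{-1}\mathsf Ln^{-\kappa/2}\le\mathsf Ln^{-\delta}\to0.$$

This proves Theorem 2. $\square$

## V. Discussion

### A. The End-to-End Meaning of Deflection

By Theorem 1, screening with $f$ multiplies the optimal sample size by exactly $\eta_\star/\eta_f$. The deflection quotient of [1] is

$$Q_f=\frac{\beta_f^2}{2\mathbb Ef(Y)^2-(\mathbb Ef(Y))^2}.$$

For centered $f$ it equals $\eta_f/2$, so it gives the correct ratios of sample sizes. For uncentered $f$ it does not, because its denominator includes a fluctuation shared by all scores. In model (1), the rules $y$, $\frac12-e^{-y}$ and $y-1$ have efficiencies $\frac12$, $\frac34$ and $1$. Centering the raw rule therefore halves the sample size, whereas the ratio of deflections is $3/2$.

### B. The Cost of Keeping Only $k$ Coordinates

Consider a flat signal with $\eta_fm=C k^2\log n$ and $0<C<2(1-\theta)$. Choose $t$ with $C/2<t^2<1-\theta$. By Lemma 5 below, more than $k$ off-support scores exceed $t\sqrt{2\log n}$, while only $o(k)$ support scores do. Any estimate supported on the top $k$ scores then has vanishing correlation with $x$.

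Algorithm 1 thus improves on that rule by a factor of at least $2(1-\theta)/c(\theta)$. This factor is $3$ at $\theta=1/4$ and diverges as $\theta\to1/2$.

### C. Scope of the Converse

Some limits on $T$ and $\sigma$ are necessary, because computation is free in our model. Polynomially many rounds read all of $A$. With $\sigma=0$, a single row identifies a signal from a finite family in model (1). We have not optimized $\delta$, and the proof does not cover much smaller noise levels.

Methods that threshold all $n^2$ entries of a spectral matrix [10], [11] or enumerate subsets [19] lie outside the model. We do not claim that $c(\theta)$ is optimal among all efficient algorithms.

## VI. Conclusion

The worst-case sample complexity of screening-based initialization is $k^2\log n$ times two explicit constants: the sparse detection boundary $c(\theta)$ and the dense spectral threshold $1/\eta_\star$. A one-pass algorithm attains it, and further adaptive rounds on the same data do not improve it. The critical regime $k\asymp\sqrt n$, and profiles dominated by a few coefficients, remain open.

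## Appendix A. Proofs of Supporting Lemmas

For a vector in $\mathbb C^{2m}$, its $i$th *pair* consists of entries $i$ and $m+i$.

### A. An Information Bound

**Lemma 4.** Fix $S$, and let $\omega_1,\dots,\omega_m$ be independent. Suppose a deterministic procedure queries the matrix $N_0+\sum_iN_i(\omega_i)$, where $N_0$ is fixed, and assume:

- $N_i$ vanishes outside rows $i,m+i$ and columns $S$, and its $j$th column has norm at most $b_j$;
- every query satisfies $\|(v_t)_S\|_1\le\rho$;
- for $j\in S$, the $i$th pair of $X_j\in\mathbb C^{2m}$ is a centered function of $\omega_i$ with norm at most $a$.

Then, for an absolute constant $C$,

$$\mathbb E\max_{t,j}|X_j^*u_t|^2\le Ca^2\Big[\frac T{\sigma^2}\Big(m\rho^2\max_jb_j^2+\sum_jb_j^2\Big)+\log(2kT)\Big].$$

*Proof.* Let $\Pi$ be the sequence of answers. Independence and the chain rule for mutual information give

$$I(\omega;\Pi)\le\sum_iI(\omega_i;\Pi\mid\omega_{-i}).$$

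The $i$th term is at most the expected Kullback–Leibler divergence from the law of $\Pi$ given $\omega$ to its law with $N_i$ deleted. Writing $u_{t,i}$ for the $i$th pair of $u_t$, this expected divergence equals

$$\sigma^{-2}\,\mathbb E\sum_t\big(\|N_iv_t\|^2+\|N_i^*u_t\|^2\big)\le\sigma^{-2}\,\mathbb E\sum_t\Big(\rho^2\max_jb_j^2+\|u_{t,i}\|^2\sum_jb_j^2\Big).$$

The expectation is under the same law for every $i$. Summing over $i$ therefore bounds $I(\omega;\Pi)$ by the first term in the brackets.

For fixed $u$ with $\|u\|_2\le1$, Hoeffding's inequality gives $\mathbb E\exp(|X_j^*u|^2/Ca^2)\le2$. Hence $F=\max_{t,j}|X_j^*u_t|^2/Ca^2$ satisfies $\mathbb Ee^F\le2kT$ under the product of the laws of $\omega$ and $\Pi$. The Donsker–Varadhan inequality gives $\mathbb EF\le I(\omega;\Pi)+\log(2kT)$ under their joint law. $\square$

### B. Proof of Lemma 2

Condition on $x$, and define

$$\psi_{ij}(\zeta,s)=\Big(\zeta\bar x_j,\ 2\operatorname{Re}(\overline{B_{ij}}\,\zeta\bar x_j)+w_j(|\zeta|^2-s)\Big).$$

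Expanding (4) gives the identity $h_{ij}=h^1_{ij}-h^2_{ij}-h^3_{ij}+h^4_{ij}$, where

$$\begin{aligned}h^1_{ij}&=\psi_{ij}\big(z_i,1+\varphi(y_i)\big),\\ h^2_{ij}&=\psi_{ij}(g_i,1),\\ h^3_{ij}&=\Big(\big(\sqrt{1+w_j\tau_i}-1\big)W_{ij},\ w_j\tau_i(|W_{ij}|^2-1)\Big),\\ h^4_{ij}&=(0,w_jr_i).\end{aligned}$$

Let $H^1,\dots,H^4$ be the corresponding matrices. In two of the four estimates, we condition each $\omega_i$ on an event of negligible failure probability. This preserves independence. It changes the law and the means of the pairs negligibly, so Lemma 4 applies after recentering.

*First term.* Condition on $B$, whose entries are at most $\log n$ in modulus w.h.p. Take $\omega_i=z_i$, conditioned on $|z_i|\le\log n$. The matrix $\Phi(A)-H^1$ is now fixed. Lemma 4 applies with $b_j=\mathsf L|x_j|$ and $a=\mathsf L\sqrt{\bar w}$. By (5),

$$\mathbb E\max_t\|(H^1)^*u_t\|_\infty^2\le\mathsf Ln^{3\delta}(m\bar w^2\rho^2+\bar w)\le\mathsf Ln^{-5\delta}.$$

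*Second term.* The vector $g$ is independent of $A$ and of all the queries. Conditioning on these and using (3) gives $\max_t\|(H^2)^*u_t\|_\infty\le\mathsf L\sqrt{\bar w}\le\mathsf L\rho$ w.h.p.

*Third term.* Condition on the columns outside $S$ and on $z$, with $\|z\|_\infty\le\log n$. Take $\omega_i=(W_{ij})_{j\in S}$, conditioned on these entries and $g_i$ being at most $\log n$ in modulus. Let $N_i$ be the part of $\Phi(A)$ in rows $i,m+i$ and columns $S$. Lemma 4 applies with $b_j=\mathsf L$ and $a=\mathsf L\bar w$, so

$$\mathbb E\max_t\|(H^3)^*u_t\|_\infty^2\le\mathsf Ln^{3\delta}(m\bar w^2\rho^2+k\bar w^2)\le\mathsf Ln^{-5\delta}.$$

*Fourth term.* By (6), $\|(H^4)^*u_t\|_\infty\le\mathsf L\bar w$.

With Markov's inequality for the first and third terms, each of the four is at most $n^{-2\delta}/4$ w.h.p. $\square$

### C. Proof of Lemma 3

Put $O=S\cap S'$. Gaussian integration, (5) and (6) give

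$$\mathbb E_0\Lambda\Lambda'=\prod_{j\in O}\prod_i(1-w_jw_j'\tau_i^2)^{-1}\le e^{\mathsf L\ell}.$$

Under $\widetilde{\mathbb Q}$, the entries of $G$ are independent centered circular Gaussians of variance $1+o(1)$. The vectors $z,z'$ keep their laws and are independent of each other and of $G$.

Fix $j\in S$ and $j'\in S'$, and let $\mathcal F_i$ be generated by $(G_{il})_{l\in O}$. The truncated pairs $\tilde h_{ij}$ and $\tilde h'_{ij'}$ are conditionally independent given $\mathcal F_i$. With $\zeta_i=z_i-\sum_lW_{il}x_l$, equation (4) shows that $h_{ij}$ differs from

$$\big(\zeta_i\bar x_j,\ 2\operatorname{Re}(\overline{W_{ij}}\,\zeta_i\bar x_j)\big) \tag{10}$$

by at most $\mathsf L\bar w$ in $L^2$. The same holds for $\tilde h_{ij}$, since truncation has a negligible effect in $L^2$.

Split $\zeta_i$ into $-\sum_{l\in O\cup\{j\}}W_{il}x_l$ and a remainder. The first part has $L^4$ norm $O(\sqrt{\ell\bar w})$. The remainder is centered and independent of $(\mathcal F_i,W_{ij})$, so it does not contribute to the conditional mean of (10). Hence

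$$\big\|\mathbb E[\tilde h_{ij}\mid\mathcal F_i]\big\|_{L^2}\le\mathsf L\bar w\sqrt\ell,$$

and the same bound holds for $\tilde h'_{ij'}$. Conditional independence and Cauchy–Schwarz now give

$$\big|\mathbb E\,\widetilde H_j^*\widetilde H'_{j'}\big|\le\mathsf Lm\bar w^2\ell\le\mathsf L\ell.$$

This inner product is a sum of $m$ independent terms bounded by $\mathsf L_0^2\bar w$, and $m\bar w^2\le\mathsf L$. Hoeffding's inequality and a union bound over the $k^2$ choices of $(j,j')$ prove the tail bound for $s\ge n^\delta\ell$. $\square$

## Appendix B. Proofs of Achievability Results

In Theorems 1(a) and 3, $m\ge k^2n^{-o(1)}$ is at least a fixed power of $n$. Put $d_j=\sqrt{\eta_fm}\,w_j$.

### A. The Screened Sets

**Lemma 5 (Scores).** There are variables $s_j^0$, i.i.d. given $y$, such that w.h.p., uniformly in $j$,

$$s_j=s_j^0+(1+o(1))d_j+o(1),\qquad|s_j^0|\le3\sqrt{\log n}.$$

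For $y$ in a set of probability tending to one, and each fixed $t>0$,

$$\mathbb P\big(s_j^0>t\sqrt{2\log n}\,\big|\,y\big)=n^{-t^2+o(1)}.$$

*Proof.* Let $s_j^0$ be the noiseless score computed from $W$ in place of $A$. By (4), $f(y_i)(|A_{ij}|^2-|W_{ij}|^2)$ has mean $\beta_fw_j$ and stretched-exponential tails on the scale $|x_j|$. By (3), the noiseless score differs from $s_j^0+\sqrt{\eta_fm_1}\,w_j$ by at most

$$\mathsf L|x_j|\le\mathsf Lm^{-1/4}(1+d_j).$$

The query noise adds $O(\sigma\sqrt{\log n})=o(1)$.

Given $y$, we have $s_j^0=\sum_ic_i(E_i-1)$ with independent standard exponentials $E_i$. With high probability, $\sum_ic_i^2=1+o(1)$ and $\max_i|c_i|\le\mathsf L/\sqrt m$. For $\lambda=O(\sqrt{\log n})$, it follows that

$$\log\mathbb E[e^{\lambda s_j^0}\mid y]=\sum_i\big(-\lambda c_i-\log(1-\lambda c_i)\big)=(1+o(1))\lambda^2/2.$$

Chernoff's bound controls the maximum, and the Gärtner–Ellis theorem gives the tail exponent. $\square$

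**Lemma 6 (A useful level).** Under the assumptions of Theorem 3 or Theorem 1(a), there are a constant $\kappa>0$ and a level $b\le R$ such that w.h.p. $J=J_b$ is nonempty and

$$m\|x_J\|_2^4\ge n^\kappa|J|. \tag{11}$$

*Proof.* Consider Theorem 3 first. Put $\mu=\sqrt{c(\vartheta)/2}$ and $t=\min\{1,2\mu\}>\mu$. Both branches of (2) satisfy

$$\vartheta-(t-\mu)^2=(1-t^2)/2.$$

Choose $a\in(0,t-\mu)$ with $a+\mu\sqrt{1+\epsilon}>t$. Put $\kappa_1=(t-\mu)^2-a^2>0$ and $b=\lfloor t\sqrt{2\log n}\rfloor$.

Each of the $p$ largest coordinates with $s_j^0>a\sqrt{2\log n}$ belongs to $J$. By Lemma 5 and binomial concentration, there are $n^{\vartheta-a^2+o(1)}$ of them. Hence

$$K:=\sum_{j\in J}d_j\ge n^{(1-t^2)/2+\kappa_1-o(1)}.$$

At most $K$ members of $J$ have $d_j>1$. Every other member has $s_j^0>b-2$, so Markov's inequality bounds their number by $n^{1-t^2+o(1)}$. Thus $K^2/|J|\ge n^{\kappa_1-o(1)}$. Since $K^2=\eta_fm\|x_J\|_2^4$, (11) holds with $\kappa=\kappa_1/2$.

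For Theorem 1(a), choose $\vartheta\in(0,\theta)$ and $\epsilon'>0$ such that

$$(1-\epsilon')^2(1+\epsilon)c(\theta)\ge(1+\epsilon/2)c(\vartheta),$$

and let $p=\lceil n^\vartheta\rceil$. If $w_{(p)}\ge(1-\epsilon')/k$, the preceding case applies.

Otherwise the $p$ largest coordinates carry energy at least $\epsilon'$. Those with $w_j\ge\epsilon'/(2p)$ carry at least $\epsilon'/2$, and they have $d_j\ge n^{\theta-\vartheta-o(1)}$. By Lemma 5 they all lie in $J_R$, and $J_R\subseteq S$. So $\|x_{J_R}\|_2^2\ge\epsilon'/2$ and $|J_R|\le k$, which gives (11) with $\kappa=\theta/2$. $\square$

### B. Proofs of Theorem 1(a) and Theorem 3

Since $\mathbb E\varphi(Y)=0$, the decomposition $A=B+zx^*$ gives $\mathbb ED_I=xx^*$. Each batch is independent of the current set $J_b$ and vector $v$. By (3), w.h.p. every computed product satisfies

$$|h^*(D_Iv-xx^*v)|\le e_0:=\mathsf L/\sqrt m, \tag{12}$$

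for all coordinate vectors $h$, and for $h=x_{J_b}/\|x_{J_b}\|_2$ when this is defined.

Query noise is included in (12). The first query adds a centered term to each $a_i^*v$. The second query has norm at most $\mathsf L\sqrt{m_2}$ before normalization, so its noise contributes at most $\mathsf L/\sqrt{m_2}$.

Take $J$ from Lemma 6. Put $\mathcal E=\|x_J\|_2^2$ and $\alpha=|x^*v|/\sqrt{\mathcal E}$. By (11), $e_0\sqrt{|J|}\le\mathcal En^{-\kappa/3}$. The random start has $\alpha\ge1/(\sqrt{|J|}\log n)$ w.h.p. Whenever this lower bound holds, $e_0=o(\mathcal E\alpha)$, and the next iterate satisfies

$$\alpha^+\ge\frac{\mathcal E\alpha-e_0}{\mathcal E\alpha+e_0\sqrt{|J|}}\ge\frac13\min\{1,n^{\kappa/3}\alpha\}.$$

The lower bound therefore persists, and $\alpha\ge1/3$ after $R$ steps.

At every level $b$, with final iterate $v^{(b)}$, hard thresholding and (12) give

$$\|q_b-xx^*v^{(b)}\|_2\le2\sqrt{2k}\,e_0.$$

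By (11), $\mathcal E\ge n^{\kappa/2}/\sqrt m$. Together with $m\ge k^2n^{-o(1)}$, this yields

$$\sqrt k\,e_0\le n^{-\kappa/4+o(1)}\sqrt{\mathcal E}.$$

The candidate of largest norm thus has norm at least $\sqrt{\mathcal E}/4$. It lies within $n^{-\kappa/4+o(1)}\sqrt{\mathcal E}$ of a multiple of $x$. After normalization, $\operatorname{dist}(\hat x,x)\le n^{-\kappa/5}$. $\square$

### C. Proof of Corollary 1

Before normalization, the squared moduli are $k$ standard exponentials, whose sum is $(1+o(1))k$ w.h.p. For fixed $s>0$, w.h.p. the number exceeding $s\log n$ is $n^{\theta-s+o(1)}$ if $s<\theta$, and zero if $s>\theta$. By monotonicity, uniformly in $p\le k$,

$$k\,w_{(p)}=(\theta-\theta_p+o(1))\log n.$$

Consequently, $k\bar w^2\le\mathsf L/k$ and

$$M(x)=(1+o(1))\frac{k^2}{\log n}\,\min_{0\le\vartheta<\theta}\frac{c(\vartheta)}{(\theta-\vartheta)^2}.$$

The ratio is increasing for $\vartheta\ge1/4$. For $\vartheta\le1/4$, put $s=1-\sqrt\vartheta$. The ratio then equals $2\,(2-s-(1-\theta)/s)^{-2}$. It is minimized at $s=\sqrt{1-\theta}$, with value $1/\big(2(1-\sqrt{1-\theta})^2\big)$.

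The minimizer $\vartheta=(1-\sqrt{1-\theta})^2$ lies in $(0,\theta)$. Apply Theorem 2, and Theorem 3 with this $\vartheta$, conditionally on the coefficients. $\square$

## References

[1] M. Xu and Y. C. Eldar, "Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization," arXiv:2606.21504, 2026.

[2] T. T. Cai, X. Li, and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, 2016.

[3] G. Wang, L. Zhang, G. B. Giannakis, M. Akçakaya, and J. Chen, "Sparse phase retrieval via truncated amplitude flow," *IEEE Trans. Signal Process.*, 2018.

[4] J.-F. Cai, J. Li, and J. You, "Provable sample-efficient sparse phase retrieval initialized by truncated power method," arXiv:2210.14628.

[5] M. Xu, Y. Zhang, and J. Wang, "Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval," arXiv:2503.01335.

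[6] Y. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, 1997.

[7] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.

[8] J. Jin, Z. T. Ke, and W. Wang, "Phase transitions for high dimensional clustering and related problems," *Ann. Statist.*, 2017.

[9] A. A. Amini and M. J. Wainwright, "High-dimensional analysis of semidefinite relaxations for sparse principal components," *Ann. Statist.*, 2009.

[10] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, 2016.

[11] M. J. Feldman, T. Misiakiewicz, and E. Romanov, "Sparse PCA: Phase transitions in the critical regime," arXiv:2412.21038.

[12] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *Proc. COLT*, 2020.

[13] J. Fan, H. Liu, Z. Wang, and Z. Yang, "Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval," arXiv:1808.06996.

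[14] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," *Proc. COLT*, 2023.

[15] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Proc. STOC*, 2018.

[16] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *Proc. AISTATS*, 2016.

[17] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[18] P. Schniter and S. Rangan, "Compressive phase retrieval via generalized approximate message passing," *IEEE Trans. Signal Process.*, 2015.

[19] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," arXiv:1907.11635.
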